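\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\title{Local convergence rates of greedy average block nonlinear Kaczmarz methods for analytic systems without cone or rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The pseudoinverse-free greedy block methods NGABK and MRNABK are known to converge linearly under a componentwise tangential cone condition and a full column rank condition. For real analytic systems and starting points near a root, we remove both hypotheses and leave the methods unchanged. Near every root, isolated or not, the iterates converge at least at a power rate. Near an isolated root where $\|f(x)\|\ge c\|f'(x)\|\|x-x_*\|^a$, the error decays geometrically if $a=1$ and is $O(k^{-1/(2a-2)})$ if $a>1$. This exponent is attained for every integer $a\ge2$. Near an isolated root, each step contracts the error by a fixed factor if and only if the lowest-order Taylor term of $f$ has no nonzero real zero. The main tool is a potential for which a logarithmic cone condition holds automatically. We also prove a global linear rate under a weakened cone condition, which allows curved zero sets, together with an error bound.
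\end{abstract}

\section{Introduction}
Consider the nonlinear system
\begin{equation}\label{sys}
f(x)=0,
\end{equation}
in which $f=(f_1,\dots,f_m)^T:\R^n\to\R^m$ is continuously differentiable and has a root $x_*$. For large systems, methods that never factorize the Jacobian $f'(x)$ are of particular interest.

The Kaczmarz method \cite{K} treats a linear system by projecting onto one equation at a time. Random selection \cite{SV}, greedy selection \cite{BW} and block averaging \cite{N} have since been combined with it, and nonlinear versions were analyzed in \cite{WLBG}. Lv, Bao, Xing and Li \cite{LBXL} introduced the nonlinear greedy average block Kaczmarz (NGABK) method and its maximum residual counterpart (MRNABK). Their main result is that each step contracts $\|x_k-x_*\|$, provided that every $f_i$ satisfies the tangential cone condition with constant $\xi<1/2$ and $f'(x)$ has full column rank.

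Later analyses allow extrapolated step sizes \cite{XY}, other weights and momentum \cite{JBXL}, and adaptive momentum with a weaker rank hypothesis \cite{DWZ}. They keep the cone condition. For single-row methods it has been exchanged for assumptions of convexity type \cite{GLW,GC}. The componentwise cone condition is restrictive, because it forces the zero set of each nontrivial equation to lie in a hyperplane. Moreover, the rank condition excludes singular roots, although the experiments in \cite{LBXL} include one.

Other algorithms do have guarantees at singular roots. Descent methods on analytic functions converge by the \L{}ojasiewicz inequality \cite{AMA}. Short gradient steps interlaced with Polyak steps converge nearly linearly under fourth-order growth \cite{DDJ}. Deflation restores fast convergence of Newton's method by enlarging the system \cite{LVZ}. These arguments do not apply to NGABK and MRNABK, whose steps are undamped and can increase either the residual or the error.

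In this paper we analyze the two methods as they stand. Our results are as follows.
\begin{itemize}
\item If $f$ is real analytic near $x_*$ and $x_0$ is close to $x_*$, the iterates converge to a root at a power rate, with no further hypothesis. At an isolated root the exponent is explicit (Theorem \ref{rates}), and Example \ref{sharp} shows that it cannot be improved in general.
\item At an isolated root of an analytic system, we determine exactly when the stepwise contraction of \cite{LBXL} holds locally (Theorem \ref{iff}).
\item The global estimate of \cite{LBXL}, with a corrected constant, remains valid when $x-x_*$ is replaced by the gradient of a suitable potential and the rank condition by an error bound (Theorem \ref{global}).
\end{itemize}
The local results also hold for arbitrary nonnegative weights on the greedy block and for any fixed relaxation in $(0,2)$. Theorem \ref{rates} rests on Theorem \ref{potential}, which constructs a potential for every analytic system. The construction uses Lipschitz stratifications \cite{M,P}, subanalytic preparation \cite{P,LR} and Lipschitz selections \cite{FS}. Lipschitz stratifications were applied earlier to subgradient sequences in \cite{LS}.

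Section \ref{s2} collects notation and the quoted theorems. Section \ref{s3} describes the methods, and Section \ref{s4} contains the analysis. Examples follow in Section \ref{s5} and conclusions in Section \ref{s6}.

\section{Notations and preliminaries}\label{s2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme singular values, and $\Lip(E)$ for the Lipschitz constant of a map $E$. A subscript $\tau\subseteq[m]=\{1,\dots,m\}$ selects rows. We put
\[
\lambda(t)=\log(1/t),
\]
with the conventions $0\cdot\lambda(0)=0$ and $\dist(q,\emptyset)=\infty$.

\begin{definition}[\cite{WLBG}]
The map $f$ satisfies the componentwise tangential cone condition with constant $\xi$ if, for all $i,x,y$,
\begin{equation}\label{tcc}
|f_i(x)-f_i(y)-\nabla f_i(x)^T(x-y)|\le\xi|f_i(x)-f_i(y)|.
\end{equation}
\end{definition}

Throughout, \emph{subanalytic} means globally subanalytic; see \cite{DM}. This class contains the restrictions of analytic functions to closed balls inside their domains. It is stable under first-order definitions, such as infima and suprema, and its functions need not be continuous. A subanalytic function of one variable that tends to $0$ as $t\downarrow0$ is $O(t^\theta)$ for some $\theta>0$.

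\begin{lemma}[Mostowski, Parusi\'nski \cite{M,P}; Kurdyka \cite{Ku}]\label{strat}
Let $X\subset\R^N$ be compact and subanalytic.

{\rm(i)} Let finitely many compact subanalytic subsets of $X$ be given, one of them a point. There are compact subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^N=X$ such that each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional analytic manifold, and each given subset is a union of connected components of these manifolds. Call a vector field \emph{tangent} if, at every point of its domain, it is tangent to the manifold through that point. The filtration can be chosen, together with a constant $C$, so that every Lipschitz tangent field $E$ on a compact set $K$ with $X^{j-1}\subset K\subset X^j$ extends to a tangent field on $X$ with Lipschitz constant at most $C\Lip(E)$.

{\rm(ii)} For some $C$, the set $X$ is a finite union of compact subanalytic pieces such that any two points $q,q'$ of a piece are joined in that piece by an arc of length at most $C\|q-q'\|$.
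\end{lemma}

\begin{lemma}[Preparation theorem \cite{P,LR}]\label{prep}
Given finitely many subanalytic functions on $\R^N\times\R$, this space has a finite partition into subanalytic graphs $\{u\in T,\ y=\kappa(u)\}$ and bands $\{u\in T,\ \kappa_1(u)<y<\kappa_2(u)\}$, with infinite endpoints allowed, that has the following property. For each band there is a subanalytic function $\theta$ on $T$, whose graph misses the band, such that every given function has there the form
\[
\mu_0\,\Phi(\mu_1,\dots,\mu_J),\qquad \mu_j=c_j(u)|y-\theta(u)|^{\beta_j}.
\]
Here the $c_j$ are subanalytic, the $\beta_j$ are rational, and $(\mu_1,\dots,\mu_J)$ is bounded. The function $\Phi$ is analytic and has no zero on a neighborhood of the closure of the range of $(\mu_1,\dots,\mu_J)$.
\end{lemma}

\begin{lemma}[Whitney, Glaeser \cite{G}]\label{whitney}
Let $K\subset\R^N$ be compact. Suppose that $G:K\to\R^N$ satisfies $\|G\|\le M$, $\Lip(G)\le M$ and $|G(q)^T(q'-q)|\le M\|q'-q\|^2$ on $K$. Then some $U\in C^1(\R^N)$ has $U=0$ and $\nabla U=G$ on $K$, and $\Lip(\nabla U)\le C(N)M$.
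\end{lemma}

\begin{lemma}[Fefferman, Shvartsman \cite{FS}]\label{select}
Assign a nonempty compact convex set $\Gamma(x)\subset\R^n$ to each point $x$ of a metric space. If $\Gamma$ has an $M$-Lipschitz selection on every set of at most $2^n$ points, then it has a $C(n)M$-Lipschitz selection on the whole space.
\end{lemma}

\section{Pseudoinverse-free greedy block nonlinear Kaczmarz methods}\label{s3}
It is convenient to treat both methods as instances of one scheme.

\begin{algorithm}\label{alg}
Fix $\varrho\in(0,1]$, $\gamma\in(0,2)$ and $x_0$. For $k=0,1,\dots$, as long as $f(x_k)\ne0$:
\begin{enumerate}
\item Choose a nonempty set $\tau_k\subseteq\{i:f_i(x_k)^2\ge\varrho\|f(x_k)\|_\infty^2\}$.
\item Choose weights $\omega_{k,i}\ge0$ for $i\in\tau_k$, not all zero, and form
$\eta_k=\sum_{i\in\tau_k}\omega_{k,i}f_i(x_k)e_i$.
\item Update
\begin{equation}\label{step}
x_{k+1}=x_k-\gamma d_k,\qquad
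d_k=\frac{\eta_k^Tf(x_k)}{\|f'(x_k)^T\eta_k\|^2}\,f'(x_k)^T\eta_k.
\end{equation}
\end{enumerate}
\end{algorithm}

We write $\ell_k=\|d_k\|$. If a root is reached, the sequence is continued as a constant, with $\ell_k=0$.

The methods of \cite{LBXL} have $\gamma=1$ and unit weights. MRNABK takes the whole set in step 1, and for this method we put $\delta_k=\varrho/m$. NGABK takes
\[
\tau_k=\{i:f_i(x_k)^2\ge\delta_k\|f(x_k)\|^2\},\qquad
\delta_k=\frac12\left(\frac{\|f(x_k)\|_\infty^2}{\|f(x_k)\|^2}+\frac1m\right),
\]
which is admissible with $\varrho=1/2$. For both methods, \eqref{step} gives
\begin{equation}\label{unit}
\ell_k^2\ge\frac{\|f_{\tau_k}(x_k)\|^2}{\sigma_{\max}^2(f'_{\tau_k}(x_k))}
\ge\frac{\delta_k|\tau_k|\,\|f(x_k)\|^2}{\sigma_{\max}^2(f'_{\tau_k}(x_k))}.
\end{equation}

\begin{remark}
Without \eqref{tcc}, it has to be proved that the denominator in \eqref{step} is nonzero. The Euclidean error also ceases to be monotone. For $f(u,v)=(v-u^2,u^3)^T$ and small $t>0$, the step from $(t,3t^2/2)$ is a positive multiple of $(2t,-1)$, so it moves away from the only root.
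\end{remark}

We therefore measure progress by a potential adapted to $f$.

\begin{definition}\label{pcc}
A function $V\in C^1(\R^n)$ is a \emph{cone potential} for $f$ with constant $\xi$ if $V\ge0$, $V(x_*)=0$ and, for all $i,x,y$,
\begin{gather*}
f_i(x)\nabla f_i(x)^T\nabla V(x)\ge(1-\xi)f_i(x)^2,\\
V(y)\le V(x)+\nabla V(x)^T(y-x)+\tfrac12\|y-x\|^2.
\end{gather*}
\end{definition}

\section{Convergence analysis}\label{s4}
\begin{lemma}\label{one}
Let $f(x_k)\ne0$. Suppose that $v\in\R^n$ and $\alpha>0$ satisfy
$f_i(x_k)\nabla f_i(x_k)^Tv\ge\alpha f_i(x_k)^2$ for all $i\in\tau_k$. Then $d_k$ is well defined, and
\[
v^Td_k\ge\alpha\ell_k^2,\qquad
\frac{\sqrt\varrho\,\|f(x_k)\|_\infty}{\max_i\|\nabla f_i(x_k)\|}\le\ell_k\le\frac{\|v\|}{\alpha}.
\]
\end{lemma}
\begin{proof}
We omit $k$ and the argument $x_k$. Summing the hypothesis with weights $\omega_i$ gives $\eta^Tf'v\ge\alpha\eta^Tf>0$, so $f'^T\eta\ne0$. Since $\ell=\eta^Tf/\|f'^T\eta\|$, we obtain $v^Td\ge\alpha\ell^2$, and hence $\ell\le\|v\|/\alpha$. The lower bound follows from
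\[
\eta^Tf\ge\sqrt\varrho\,\|f\|_\infty\sum_{i\in\tau}\omega_i|f_i|,\qquad
\|f'^T\eta\|\le\max_i\|\nabla f_i\|\sum_{i\in\tau}\omega_i|f_i|.\qedhere
\]
\end{proof}

\begin{theorem}\label{global}
Let $V$ be a cone potential with $\xi<1/2$, and suppose that $\|f(x)\|^2\ge2\sigma(x)^2V(x)$ for some function $\sigma\ge0$. From every $x_0$, NGABK and MRNABK are well defined and satisfy
\begin{equation}\label{glob}
V(x_{k+1})\le\left(1-(1-2\xi)\frac{\delta_k|\tau_k|\,\sigma(x_k)^2}{\sigma_{\max}^2(f'_{\tau_k}(x_k))}\right)V(x_k).
\end{equation}
If $\sigma(x_k)\ge c\|f'(x_k)\|$ for some $c>0$ and all $k$, then $x_k$ converges R-linearly to a root.
\end{theorem}
\begin{proof}
Lemma \ref{one} with $v=\nabla V(x_k)$ and $\alpha=1-\xi$ gives
\[
V(x_{k+1})\le V(x_k)-\tfrac12(1-2\xi)\ell_k^2.
\]
Inserting \eqref{unit} proves \eqref{glob}. Since $\delta_k\ge\varrho/m$, the last hypothesis makes $V(x_k)$, and therefore $\ell_k$, decay geometrically. Thus $x_k$ converges R-linearly. Its limit is a root by the lower bound on $\ell_k$ in Lemma \ref{one}.
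\end{proof}

\begin{remark}
Under \eqref{tcc} and full column rank, one may take $V=\frac12\|x-x_*\|^2$ and $\sigma(x)=\sigma_{\min}(f'(x))/(1+\xi)$. This gives Theorems 1 and 2 of \cite{LBXL}, with $(1+\xi)^2$ in place of the printed $1+\xi^2$. The latter constant comes from Lemma 1 of that paper, which needs the same correction. Indeed, $f(t)=t+\epsilon\sin t$ satisfies \eqref{tcc} with $\xi=2\epsilon/(1-\epsilon)$, and for small $\epsilon>0$ that lemma fails at the pair $(0,\pi)$.
\end{remark}

We now turn to systems that are real analytic near $x_*$. Algorithm \ref{alg} commutes with translations and dilations of $x$ and is unaffected by scaling $f$. We may therefore assume that
\begin{equation}\label{normal}
\begin{gathered}
x_*=0,\qquad f\text{ is analytic near }\{\|x\|\le3\},\\
|f_i|\le1\ \text{ and }\ \|\nabla f_i\|\le1\ \text{ on this ball.}
\end{gathered}
\end{equation}
Let $B=\{x\in\R^n:\|x\|\le1/2\}$, and identify $\R^n$ with $\R^n\times\{0\}\subset\R^{n+1}$. Let $X$ be the closed ball of radius $3$ about $0$ in $\R^{n+1}$. We apply Lemma \ref{strat}(i) to $X$, the given subsets being $\{0\}$ and the intersections of $X$ with $\R^n$ and with the graphs of the $f_i$. For $q\in X$, let $\Pi_q$ be the orthogonal projector onto the normal space of the manifold through $q$.

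Until the end of the proof of Theorem \ref{potential}, the constants $C$ and those implied by $O(\cdot)$ depend only on $f$ and on fixed auxiliary choices. In particular, they do not depend on the base point $z$.

\begin{lemma}\label{chain}
There are compact subanalytic sets $\emptyset=K_0\subset K_1\subset\dots\subset K_L=X$ such that the following holds for $q,q'\in K_l\setminus K_{l-1}$ and $\Delta=\dist(q,K_{l-1})$.

{\rm(i)} Every Lipschitz tangent field $E$ on $K_l$, or on $K_{l-1}\cup\{q\}$, has a tangent extension to $X$ with Lipschitz constant at most $C\Lip(E)$.

{\rm(ii)} $\|\Pi_q-\Pi_{q'}\|\le C\|q-q'\|/\Delta$ and $\|\Pi_q(q'-q)\|\le C\|q-q'\|^2/\Delta$.

\noindent Moreover, every Lipschitz tangent field $E$ on $X$ satisfies
\begin{equation}\label{neutral}
E(x)\in\R^n,\qquad|\nabla f_i(x)^TE(x)|\le2\Lip(E)\,|f_i(x)|\qquad(x\in B).
\end{equation}
\end{lemma}
\begin{proof}
Split each $X^j$ into pieces by Lemma \ref{strat}(ii). Form the $K_l$ by adjoining the pieces one at a time, first those of $X^0$, then those of $X^1$, and so on. For each $l$ there is then a $j$ with $X^{j-1}\subset K_{l-1}\subset K_l\subset X^j$, which gives (i). The pieces of $X^0$ are points, so (ii) is trivial for $j=0$.

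Let $j\ge1$ and let $e$ be a unit tangent vector at $q$. Extend the field that equals $e$ at $q$ and vanishes on $K_{l-1}$. Its value at $q'$ is a tangent vector within $C\|q-q'\|/\Delta$ of $e$. The two tangent spaces have the same dimension, so the first bound in (ii) follows.

For the second bound, join $q$ to $q'$ in their piece by a unit-speed arc $\zeta$ of length at most $C\|q-q'\|$. If $C\|q-q'\|\ge\Delta$, the bound is trivial. Otherwise the arc avoids $K_{l-1}$, so $\Pi_\zeta\zeta'=0$ almost everywhere. Then $\Pi_q(q'-q)=\int(\Pi_q-\Pi_\zeta)\zeta'$, and we apply the first bound.

Finally, $E$ is tangent to $\R^n$ at $(x,0)$ and is orthogonal to $(\nabla f_i(x),-1)$ at $(x,f_i(x))$. These points are at distance $|f_i(x)|$, which proves \eqref{neutral}.
\end{proof}

Estimates of the form \eqref{neutral} go back to \cite{M,P}. They mean that a tangent field changes the left side of a cone condition only by $O(f_i^2)$. The next lemma shows that, up to such a field, a Lipschitz field is a gradient.

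\begin{lemma}\label{hodge}
Let $z\in K_l\setminus K_{l-1}$, and let $w:X\to\R^{n+1}$ be Lipschitz and vanish on $K_{l-1}\cup\{z\}$. There is $U\in C^1(\R^{n+1})$ such that $\nabla U(z)=0$, $\Lip(\nabla U)\le C\Lip(w)$, and $w-\nabla U$ is tangent on $X$.
\end{lemma}
\begin{proof}
By scaling, assume $\Lip(w)\le1$. We start with $U=0$ and treat $j=l,\dots,L$ in turn. Suppose that $w-\nabla U$ is tangent on $K_{j-1}$. Extend its restriction to a $C$-Lipschitz tangent field $E$ on $X$, taking $E=0$ when $j=l$. The field $b=w-\nabla U-E$ is $C$-Lipschitz and vanishes on $K_{j-1}\cup\{z\}$.

Put $G(q)=\Pi_qb(q)$ on $K_j$. Then $G$ is bounded by $C$, and we claim that
\[
\|G(q)-G(q')\|\le C\|q-q'\|,\qquad|G(q)^T(q'-q)|\le C\|q-q'\|^2.
\]
If one of the points lies in $K_{j-1}$, this follows from $\|b\|\le C\dist(\cdot,K_{j-1})$. Otherwise, combine that inequality with Lemma \ref{chain}(ii) and the identities
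\begin{gather*}
G(q)-G(q')=(\Pi_q-\Pi_{q'})b(q)+\Pi_{q'}(b(q)-b(q')),\\
G(q)^T(q'-q)=b(q)^T\Pi_q(q'-q).
\end{gather*}
Lemma \ref{whitney} gives $U_j$ with $\nabla U_j=G$ on $K_j$ and $\Lip(\nabla U_j)\le C$. In particular $\nabla U_j(z)=0$. On $K_j$, the field $w-\nabla(U+U_j)=E+(b-G)$ is tangent. Replace $U$ by $U+U_j$ and continue.
\end{proof}

We next build the leading part of the potential. Each length scale contributes at most $1$ to its curvature. This exact constant is what allows undamped steps.

\begin{lemma}\label{lead}
For each $z\in B$ there is $W\in C^1(B)$ such that, for $x,y\in B$ and $h=\|x-y\|$,
\begin{gather}
W(y)\le W(x)+\nabla W(x)^T(y-x)+\tfrac12(\lambda(h)+C)h^2,\label{W1}\\
\|\nabla W(x)-\lambda(\|x-z\|)(x-z)\|\le C\|x-z\|.\label{W2}
\end{gather}
Moreover, for each such pair $x,y$ there is a tangent field $E$ on $X$ with $\Lip(E)\le C$ and
\begin{equation}\label{W3}
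\|\lambda(h)(x-y)-(\nabla W(x)-\nabla W(y))-E(x)\|\le Ch.
\end{equation}
\end{lemma}
\begin{proof}
We work in $\R^{n+1}$. The assertions then follow by restricting $W$ to $B$ and taking the first $n$ components of each vector estimate.

Let $\Delta_l(q)=\dist(q,K_l\cup\{z\})$. For each scale $s\in\{1,e^{-1},e^{-2},\dots\}$, put
\[
Q_s(q)=\tfrac12\min_{0\le l\le L}\bigl(\Delta_l(q)^2+10\,l\,s^2\bigr).
\]
The function $Q_s(q)-\frac12\|q\|^2$ is a minimum of affine functions, hence concave. Almost everywhere, $\nabla Q_s(q)=q-P_s(q)$, where $P_s(q)$ is a point of $K_l\cup\{z\}$ nearest to $q$ and $l$ is a minimizing index. On $X$ we have $\Delta_L=0$, so $0\le Q_s\le Cs^2$ and $\|q-P_s(q)\|\le Cs$.

Fix a smooth even probability density $\phi$ supported in the unit ball, and let $\phi_s=s^{-n-1}\phi(\cdot/s)$. Set $W_s=Q_s*\phi_s$ and $R_s=P_s*\phi_s$. On $B$,
\[
\nabla W_s(x)=x-R_s(x),\quad\|\nabla W_s\|\le Cs,\quad
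\nabla^2W_s\preceq I,\quad\Lip(R_s)\le C.
\]
Thus $W=\sum_sW_s$ is $C^1$. There are $\lfloor\lambda(h)\rfloor+1$ scales $s\ge h$, and each adds at most $h^2/2$ to the Taylor remainder in \eqref{W1}. Each scale $s<h$ adds at most $Csh$. This proves \eqref{W1}. If $\|q-z\|\le2s$, the minimizing index is $0$. Hence $R_s(x)=z$ for $s\ge\|x-z\|$, and \eqref{W2} follows. In the same way,
\begin{equation}\label{sum}
\lambda(h)(x-y)-(\nabla W(x)-\nabla W(y))=\sum_{s\ge h}\bigl(R_s(x)-R_s(y)\bigr)+O(h).
\end{equation}

Fix $M>5$ with $(M-2)^2>9+10L$. Call $s$ \emph{good} if no $\Delta_l(x)$ lies in $(s,Ms)$. At most $(L+1)(1+\log M)$ scales are not good, and together they contribute $O(h)$ to \eqref{sum}.

Let $s\ge h$ be good, and let $l$ be the least index with $\Delta_l(x)\le s$. For $\|q-x\|\le2s$ we have $\Delta_l(q)\le3s$, and $\Delta_j(q)\ge(M-2)s$ for $j<l$. So $l$ is the only minimizing index at $q$, and $\|P_s(q)-x\|\le5s$. If $l=0$, then $R_s(x)=R_s(y)=z$.

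If $l\ge1$, put $\Delta=\Delta_{l-1}(x)\ge Ms$, and let $\bar x$ be a point of $K_l\cup\{z\}$ nearest to $x$. Then $\bar x$ and all these points $P_s(q)$ lie in $K_l\setminus K_{l-1}$, and $\dist(\bar x,K_{l-1})\ge\Delta/2$. We have
\[
R_s(x)-R_s(y)=\int(P_s(q)-\bar x)\bigl(\phi_s(x-q)-\phi_s(y-q)\bigr)\,dq.
\]
The second factor is supported in $\|q-x\|\le2s$ and has $L^1$ norm at most $Ch/s$. By Lemma \ref{chain}(ii), the normal part of this vector at $\bar x$ has norm at most $Chs/\Delta$. Its tangential part $e$ has norm at most $Ch$. By Lemma \ref{chain}(i), there is a tangent field $E_s$ on $X$ with $E_s(\bar x)=e$ and $\Lip(E_s)\le Ch/\Delta\le Ch/s$. Since $\|x-\bar x\|\le s$,
\[
\|R_s(x)-R_s(y)-E_s(x)\|\le Chs/\Delta_{l-1}(x).
\]
For each $l$ these errors sum to $O(h)$, because $s\le\Delta_{l-1}(x)$. Also $\sum_{s\ge h}h/s\le2$. The sum $E$ of the fields $E_s$ therefore satisfies \eqref{W3}.
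\end{proof}

The last ingredient is a motion along which finitely many given functions all behave, to first order, as if they were raised to a common power.

\begin{lemma}\label{motion}
Let $\mathcal G$ be a finite family of subanalytic functions on $\R^n\times\R^M$. There is a subanalytic function $D_0:\R^n\to[e,\infty)$ with the following property. For every $(z,y)$ there is a $C^1$ curve $y(t)$, defined for small $|t|$ and with $y(0)=y$, such that each $g\in\mathcal G$ is $C^1$ along $(z,y(t))$ and its derivative at $t=0$ satisfies
\begin{equation}\label{der}
|\dot g-g\,\lambda(|g|)|\le|g|\log D_0(z).
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $M$. For $M=0$, let $D_0(z)$ be the largest of $e$ and the numbers $|g(z)|^{\pm1}$ with $g(z)\ne0$.

For $M\ge1$, apply Lemma \ref{prep} in the variable $y_M$. Collect the indicator functions of the bases $T$, the finite functions $\kappa,\kappa_1,\kappa_2,\theta,c_j$, and the restrictions of the $g$ to the graphs, all extended by zero. The induction hypothesis for this family yields a function $D_1$ and a curve in the first $M-1$ variables. Write $\Lambda_1=\log D_1(z)\ge1$. The indicator functions are continuous along the curve, so it stays in the base of the graph or band that contains $(z,y)$.

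On a graph, we lift the curve by $\kappa$, and \eqref{der} holds with $D_1$. On a band, we define $y_M(t)$ by
\[
y_M(t)-\theta(t)=\pm|y_M(0)-\theta(0)|^{\exp(-t)},
\]
with the sign that gives the correct initial value. The endpoints of the band are continuous along the curve, so the lift stays in the band for small $|t|$. By the product rule,
\[
|\dot\mu_j-\mu_j\lambda(|\mu_j|)|\le\Lambda_1|\mu_j|\qquad(0\le j\le J).
\]
For $j\ge1$ the function $\mu_j$ is bounded, so $\dot\mu_j=O(\Lambda_1)$. Hence $\dot\Phi/\Phi=O(\Lambda_1)$, while $\log|\Phi|=O(1)$. It follows that $g=\mu_0\Phi$ satisfies \eqref{der} when $D_0$ is a large integer power of $D_1$.
\end{proof}

\begin{theorem}[Logarithmic cone condition]\label{potential}
Assume \eqref{normal}. There is a subanalytic function $D:\{\|z\|\le1/4\}\to[4,\infty)$ with the following property. For each $z$, put $\Lambda=\log D(z)$. Then there is a $C^1$ function $V$ on the ball $\|x-z\|\le1/D(z)$ with $V(z)=0$ such that, for all $x,y$ in this ball and all $i$,
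\begin{gather}
\bigl|\nabla f_i(x)^T\nabla V(x)-f_i(x)\lambda(|f_i(x)|)\bigr|\le\Lambda|f_i(x)|,\label{V1}\\
V(y)\le V(x)+\nabla V(x)^T(y-x)+\tfrac12\bigl(\lambda(\|y-x\|)+\Lambda\bigr)\|y-x\|^2,\label{V2}\\
\|\nabla V(x)-\lambda(\|x-z\|)(x-z)\|\le\Lambda\|x-z\|.\label{V3}
\end{gather}
\end{theorem}
\begin{proof}
Take $W$ from Lemma \ref{lead}. We first correct $\nabla W$ on finite sets, then on $B$, and finally make the correction a gradient.

\emph{Step 1.} Put $y_0=z$ and let $y_1,\dots,y_{2^n}$ be variable points. Apply Lemma \ref{motion} to the functions $f_i(y_b)$, extended by zero outside the unit ball, and to the coordinates of all differences $y_b-y_c$. Write $\Lambda_0=\log D_0(z)$. For every choice of the points in $B$, we obtain velocities $u_b\in\R^n$ with $u_0=0$ and
\begin{gather}
\bigl|\nabla f_i(y_b)^Tu_b-f_i(y_b)\lambda(|f_i(y_b)|)\bigr|\le\Lambda_0|f_i(y_b)|,\label{u1}\\
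\|u_b-u_c-\lambda(\|y_b-y_c\|)(y_b-y_c)\|\le C\Lambda_0\|y_b-y_c\|.\label{u2}
\end{gather}
To pass from coordinates to \eqref{u2}, we used $|t|\log(h/|t|)\le h$ for $|t|\le h$.

Discard repeated points and take a Euclidean minimum spanning tree, rooted at $z$. For a vertex $b\ne0$ with parent $b^-$, let $E_b$ be the field in \eqref{W3} for the pair $(y_b,y_{b^-})$. Define
\[
w_b=u_b-\nabla W(y_b)-\sum_cE_c(y_b),
\]
where $c$ runs over the nonroot vertices on the path from the root to $b$, including $b$. Then $w_0=0$. By \eqref{W3}, \eqref{u2} and $\Lip(E_c)\le C$,
\[
\|w_b-w_{b^-}\|\le C\Lambda_0\|y_b-y_{b^-}\|.
\]
Every edge on the tree path between $b$ and $c$ has length at most $\|y_b-y_c\|$, and there are at most $2^n$ edges. So $y_b\mapsto w_b$ is $C\Lambda_0$-Lipschitz.

\emph{Step 2.} For $x\in B$, let $\Gamma(x)$ be the compact convex set of all $w\in\R^n$ with $\|w\|\le C_1\Lambda_0\|x-z\|$ and
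\begin{equation}\label{Gamma}
\bigl|\nabla f_i(x)^T(\nabla W(x)+w)-f_i(x)\lambda(|f_i(x)|)\bigr|\le C_1\Lambda_0|f_i(x)|\quad(i\in[m]).
\end{equation}
If $C_1$ is a large enough constant, then \eqref{u1} and \eqref{neutral} show that $w_b\in\Gamma(y_b)$ for every configuration in Step 1. Lemma \ref{select} gives a $C\Lambda_0$-Lipschitz selection $w$ on $B$, and $w(z)=0$.

\emph{Step 3.} Let $z\in K_l\setminus K_{l-1}$, and put $r(z)=\min\{\frac14,\frac12\dist(z,K_{l-1})\}$. This is a positive subanalytic function. Keep $w$ on $B_z=\{x\in\R^n:\|x-z\|\le r(z)\}$, and set $w=0$ on $K_{l-1}$. The result is still $C\Lambda_0$-Lipschitz, since $\|w\|\le C\Lambda_0r(z)$ on $B_z$. Extend it coordinatewise to a $C\Lambda_0$-Lipschitz field on $X$, and take $U$ from Lemma \ref{hodge}.

On $B_z$ define $V=W+U-W(z)-U(z)$. The field $w-\nabla U$ is tangent and $C\Lambda_0$-Lipschitz. Thus \eqref{Gamma} and \eqref{neutral} give \eqref{V1}, with $C\Lambda_0$ in place of $\Lambda$. Likewise \eqref{V2} and \eqref{V3} follow from \eqref{W1}, \eqref{W2}, $\nabla U(z)=0$ and $\Lip(\nabla U)\le C\Lambda_0$. Take $D=\max\{D_0^N,1/r\}$ with a large integer $N$.
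\end{proof}

From here on, constants may also depend on $\varrho$ and $\gamma$, but not on the blocks or the weights.

\begin{lemma}\label{stable}
Assume \eqref{normal}, and let $S=\{z:f(z)=0,\ \|z\|\le1/4\}$. There is a subanalytic function $\varepsilon:S\to(0,1/4)$ such that, if $z\in S$ and $\|x_0-z\|<\varepsilon(z)$, then Algorithm \ref{alg} is well defined and
\begin{equation}\label{stab}
\sup_k\|x_k-z\|\le2\|x_0-z\|,\qquad
\sum_{k=0}^\infty\ell_k^2\le\frac{4\|x_0-z\|^2}{\gamma(2-\gamma)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $c_0=|\log(\gamma\sqrt\varrho)|$, and choose an integer $N\ge6$ with $(2-\gamma)N\ge4(2+c_0)$. Take $V,D,\Lambda$ from Theorem \ref{potential}, and put $R=D(z)^{-N}$ and $\varepsilon(z)=R/8$. For $r=\|x-z\|\le R$ we have $\lambda(r)\ge N\Lambda$. Integrating \eqref{V3} along a segment gives $|V(x)-\frac12r^2\lambda(r)|\le\Lambda r^2$, so
\begin{equation}\label{size}
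\tfrac13r^2\lambda(r)\le V(x)\le\tfrac23r^2\lambda(r).
\end{equation}
Write $r_k=\|x_k-z\|$, and assume $r_0>0$. Since $\lambda(2r_0)\ge6$, we get $V(x_0)\le r_0^2\lambda(2r_0)$.

Suppose inductively that $r_k\le2r_0$ and $V(x_k)\le V(x_0)$, and that $f(x_k)\ne0$. Put $\lambda_k=\lambda(\|f(x_k)\|_\infty)$. By \eqref{normal}, $\|f(x_k)\|_\infty\le r_k$, and so $\lambda_k\ge\lambda(r_k)\ge N\Lambda$. In view of \eqref{V1}, Lemma \ref{one} applies with $v=\nabla V(x_k)$ and $\alpha=\lambda_k-\Lambda$. With \eqref{V3} it gives
\[
\sqrt\varrho\,\|f(x_k)\|_\infty\le\ell_k\le r_k\frac{\lambda(r_k)+\Lambda}{\lambda(r_k)-\Lambda}\le\tfrac75r_k.
\]
Hence $r_{k+1}\le4r_k\le R$ and $\lambda(\gamma\ell_k)\le\lambda_k+c_0$. Now \eqref{V2} and the choice of $N$ yield
\begin{align}
V(x_k)-V(x_{k+1})&\ge\gamma\ell_k^2\Bigl(\lambda_k-\Lambda-\frac\gamma2(\lambda_k+c_0+\Lambda)\Bigr)\notag\\
&\ge\tfrac14\gamma(2-\gamma)\lambda_k\ell_k^2
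\ge\tfrac14\gamma(2-\gamma)\lambda(2r_0)\ell_k^2.\label{drop}
\end{align}
By \eqref{size}, $r_{k+1}^2\lambda(r_{k+1})\le3V(x_0)<(2r_0)^2\lambda(2r_0)$. The function $t^2\lambda(t)$ increases on $[0,R]$, so $r_{k+1}\le2r_0$. This completes the induction, and summing \eqref{drop} proves the second bound.
\end{proof}

We can now state the main result.

\begin{theorem}\label{rates}
Let $f$ be real analytic near a root $x_*$, and fix $\varrho\in(0,1]$ and $\gamma\in(0,2)$. There are a neighborhood $\mathcal U$ of $x_*$ and constants $a\ge1$, $C>0$, $q\in(0,1)$ with the following property. Every run of Algorithm \ref{alg} from $x_0\in\mathcal U$, and in particular of NGABK or MRNABK, is well defined, satisfies $\|x_k-x_*\|\le2\|x_0-x_*\|$, and converges to a root $x_\infty$, with
\begin{equation}\label{rate}
\|x_k-x_\infty\|\le
\begin{cases}Cq^k,&a=1,\\ Ck^{-1/(2a-2)},&a>1,\end{cases}
\qquad k\ge1.
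\end{equation}
If $x_*$ is an isolated root, then $x_\infty=x_*$, and one may take any $a\ge1$ for which
\begin{equation}\label{growth}
\|f(x)\|\ge c\,\|f'(x)\|\,\|x-x_*\|^a
\end{equation}
holds near $x_*$ with some $c>0$.
\end{theorem}
\begin{proof}
Assume \eqref{normal}. Let $B_0=\{\|x\|\le\varepsilon(0)/2\}$ and $\mathcal U=\{\|x\|<\varepsilon(0)/4\}$. By Lemma \ref{stable}, the iterates are well defined, satisfy $\|x_k\|\le2\|x_0\|$, and remain in $B_0$. For $x\in B_0$ put
\[
\psi(x)=\inf\{\|x-z\|:z\in S,\ \|x-z\|<\varepsilon(z)\}\le\|x\|.
\]
The function $H(t)=\sup\{\psi(x):x\in B_0,\ \|f(x)\|_\infty\le t\}$ is bounded and subanalytic.

We claim that $H(t)\to0$ as $t\downarrow0$. A sequence $y_j\in B_0$ with $f(y_j)\to0$ has a subsequence that converges to some $z\in S$. Along it, $\psi(y_j)\le\|y_j-z\|$ eventually, because $\varepsilon(z)>0$. This proves the claim. Hence $\psi(x)^a\le C\|f(x)\|_\infty$ on $B_0$ for some $a\ge1$, and Lemma \ref{one} gives
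\begin{equation}\label{key}
\psi(x_k)^a\le C\ell_k.
\end{equation}
If $x_*$ is isolated and \eqref{growth} holds, shrink $\mathcal U$. Then $\psi(x_k)\le\|x_k\|$ and Lemma \ref{one} give \eqref{key} with the exponent in \eqref{growth}.

Let $T_k=\sum_{j\ge k}\ell_j^2$. Apply Lemma \ref{stable} to the run that starts at $x_k$, and take the infimum over the admissible roots $z$. We obtain
\[
T_k\le C\psi(x_k)^2,\qquad\sup_{i,j\ge k}\|x_i-x_j\|\le4\psi(x_k).
\]
Since $\ell_k\to0$, \eqref{key} shows that $x_k$ is a Cauchy sequence. Its limit is a root, because $\sqrt\varrho\|f(x_k)\|_\infty\le\ell_k$. Furthermore,
\[
T_k^a\le C\ell_k^2=C(T_k-T_{k+1}).
\]
If $a=1$, then $T_k$ decays geometrically, and $\|x_k-x_\infty\|\le C\ell_k\le C\sqrt{T_k}$.

If $a>1$, then as long as $T_{k+1}>0$, convexity gives
\[
T_{k+1}^{1-a}-T_k^{1-a}\ge(a-1)T_k^{-a}(T_k-T_{k+1})\ge(a-1)/C.
\]
So $T_k\le Ck^{-1/(a-1)}$. Some $j$ with $k/2\le j\le k$ therefore has $\ell_j^2\le2T_{\lceil k/2\rceil}/k\le Ck^{-a/(a-1)}$. For this $j$,
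\[
\|x_k-x_\infty\|\le4\psi(x_j)\le C\ell_j^{1/a}\le Ck^{-1/(2a-2)}.\qedhere
\]
\end{proof}

\begin{remark}
Let $x_*$ be isolated and let $p$ be the order of vanishing of $f$ there. The \L{}ojasiewicz inequality gives $\|f(x)\|\ge c\|x-x_*\|^\nu$ for some $\nu\ge p$. Since $\|f'(x)\|=O(\|x-x_*\|^{p-1})$, condition \eqref{growth} holds with $a=\nu-p+1$. Full column rank is the case $\nu=p=1$.
\end{remark}

The next theorem identifies the weakest hypothesis under which the conclusion of \cite{LBXL} holds near an isolated root of an analytic system.

\begin{theorem}\label{iff}
Let $f$ be real analytic near an isolated root $x_*$. Write $f(x_*+v)=F(v)+O(\|v\|^{p+1})$, where $F\not\equiv0$ is a homogeneous polynomial map of degree $p$. For Algorithm \ref{alg}, with any rule for choosing blocks and weights, the following are equivalent.

{\rm(i)} There is $q<1$ such that $\|x_1-x_*\|\le q\|x_0-x_*\|$ for all $x_0$ near $x_*$.

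{\rm(ii)} $F(v)\ne0$ for all $v\in\R^n\setminus\{0\}$.

\noindent Under {\rm(ii)}, every step of a run started near $x_*$ contracts $r_k=\|x_k-x_*\|$ by a fixed factor, and NGABK and MRNABK satisfy
\begin{equation}\label{local}
r_{k+1}^2\le r_k^2-(2p-1-Cr_k)\frac{\delta_k|\tau_k|\,\|f(x_k)\|^2}{\sigma_{\max}^2(f'_{\tau_k}(x_k))}.
\end{equation}
\end{theorem}
\begin{proof}
Take $x_*=0$ and assume (ii). Then $|f_i(x_k)|\ge cr_k^p$ for $i\in\tau_k$. Euler's identity gives $\nabla f_i(x_k)^Tx_k=pf_i(x_k)+O(r_k^{p+1})$. So Lemma \ref{one} applies with $v=x_k$ and $\alpha=p-O(r_k)$, and
\[
r_{k+1}^2\le r_k^2-\gamma(2p-\gamma-Cr_k)\ell_k^2.
\]
As $\|f'(x_k)\|=O(r_k^{p-1})$, the same lemma gives $\ell_k\ge cr_k$. Since $\gamma<2\le2p$, every step is a uniform contraction. This proves (i), and \eqref{unit} gives \eqref{local}.

Conversely, suppose that $F(v)=0$ with $v\ne0$. Choose $w$ with $F(v+w)\ne0$. Then $F(v+tw)=t^jb+O(t^{j+1})$ for some $j\ge1$ and $b\in\R^m\setminus\{0\}$. For small $t>0$ put $s=t^{j+1}$ and $x_0=s(v+tw)$. Taylor expansion gives
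\[
f(x_0)=s^pt^j(b+O(t)),\qquad f'(x_0)(stw)=s^pt^j(jb+O(t)).
\]
Every $i\in\tau_0$ has $b_i\ne0$, and therefore $f_i(x_0)\nabla f_i(x_0)^T(stw)\ge\frac12f_i(x_0)^2$. Lemma \ref{one} yields $\ell_0\le2st\|w\|=O(t\|x_0\|)$. Thus $\|x_1\|/\|x_0\|\to1$ as $t\downarrow0$, and (i) fails.
\end{proof}

\section{Examples}\label{s5}
The examples below are worked out analytically. No numerical experiments are reported.

\begin{example}\label{sharp}
Let $a\ge2$ be an integer and $f(u,v)=(v,\ v-u^a)^T$. The only root is $0$, and \eqref{growth} holds with exponent $a$. Start NGABK or MRNABK at $(t,0)$ with $t>0$ small. The block is $\{2\}$, and the next iterate is
\[
\left(t-\frac{at^{2a-1}}{1+a^2t^{2a-2}},\ \frac{t^a}{1+a^2t^{2a-2}}\right).
\]
At this point $f_1\sim t^a$, while $f_2=O(t^{5a-4})$ by Taylor's theorem. So the next block is $\{1\}$, and that step resets $v$ to $0$. Hence $x_{2j}=(t_j,0)$, where $t_j\downarrow0$ and $t_{j+1}^{2-2a}-t_j^{2-2a}\to2a(a-1)$. It follows that
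\[
\|x_k\|\sim\bigl(a(a-1)k\bigr)^{-1/(2a-2)}.
\]
Both methods thus attain the exponent in \eqref{rate}.
\end{example}

\begin{example}
Let $f_i=g_i^p$, where $p$ is a positive integer, $g$ is analytic, $g(x_*)=0$ and $g'(x_*)$ has full column rank. Then $F_i(v)=(\nabla g_i(x_*)^Tv)^p$, and Theorem \ref{iff} gives local linear convergence, although $f'(x_*)=0$ for $p\ge2$. The singular Broyden problem tested in \cite{LBXL} has this form, with $p=2$, at every regular root of the underlying tridiagonal system.
\end{example}

\begin{example}
The stability asserted in Theorem \ref{rates} can fail when averaging is replaced by a pseudoinverse. Let $f(u,v)=(v,\ v+u^2+v^2)^T$, whose only root is $0$, and let $\varrho<1$. At $(t^3,t)$, with $t>0$ small, both equations pass the threshold. The block step $x-f'_\tau(x)^\dagger f_\tau(x)$ has first coordinate $(u^2+v^2)/(2u)\ge1/(2t)$. In contrast, all iterates of MRNABK stay within twice the initial distance from the root, and their error is $O(k^{-1/2})$.
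\end{example}

\begin{example}
Let $f(x)=A(\varphi(x)-\varphi(x_*))$, where $A$ has full column rank. Suppose that $\varphi$ acts coordinatewise through $C^2$ functions with $0<c\le\varphi_j'\le c'$. Put
\[
N_j(t)=\frac{\varphi_j(t)-\varphi_j(x_*^{(j)})}{\varphi_j'(t)},\qquad
V(x)=\frac1b\sum_{j=1}^n\int_{x_*^{(j)}}^{x^{(j)}}N_j(t)\,dt,
\]
and assume that $N_j'\le b$ for all $j$, where $1\le b<2$. Potentials of this type are known from the reparametrization of mirror descent \cite{AW}. Since $f'(x)\nabla V(x)=f(x)/b$, the function $V$ is a cone potential with $\xi=1-1/b<1/2$. Also $V\le\frac12\|x-x_*\|^2$, so Theorem \ref{global} applies with $\sigma=c\,\sigma_{\min}(A)$. Both methods converge linearly from every starting point, however ill-conditioned $A$ is.

For instance, $\varphi_j(t)=t+\frac14\arctan t$ and $x_*=0$ allow $b=37/32$. If $n=2$ and $A$ has the row $(1,-2)$, the corresponding zero set is curved. Condition \eqref{tcc} then fails for every $\xi$.
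\end{example}

\section{Conclusion}\label{s6}
Near a root of a real analytic system, NGABK and MRNABK converge at least at a power rate without any cone or rank condition. At isolated roots we obtained an explicit exponent, attained for every integer $a\ge2$, and an exact criterion for stepwise linear convergence. We also extended the global linear estimate to systems that have a cone potential and satisfy an error bound. The local constants and neighborhoods are not explicit, and neither is the exponent at a nonisolated root. Bounding them for polynomial systems, and characterizing linear convergence at nonisolated roots, are left for future work.

\end{document}
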